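# Worst-case prediction error matrix for multivariate harmonic regression models with many periodic components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sinusoid in stable finite-order vector autoregressive noise increases the prediction error matrix of an autoregression of order $p$ by a term of order $1/p$. For several sinusoids these terms are usually added. We determine how far this additive decomposition can be extended. Consider $r$ sinusoids of total power at most $M$, with frequencies in a fixed closed band inside $(0,\pi)$, and put $\Lambda=\log(pM/r)$. If $r\to\infty$, $\Lambda\to\infty$ and $r\log^2(pM)=o(p)$, the largest possible increase is asymptotically $r\kappa(\Lambda/r)$ times the largest additive value. The function $\kappa$ is given by complete elliptic integrals, and explicit frequencies attain the bound. We also treat a scalar periodic signal in white noise whose harmonics have powers $ck^{-s}$, $s>1$. If its frequency $\xi$ in cycles is irrational, the additive formula is asymptotically correct if and only if $q^s\operatorname{dist}(q\xi,\mathbb Z)\to\infty$ as $q\to\infty$.

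2010 *Mathematics Subject Classification.* 62M10, 62M20, 42C05.

*Key words and phrases.* Harmonic regression, prediction error matrix, Szegő minimum problem, symmetrization.

## 1 Introduction

Series with cyclic behavior are often described by the $d$-dimensional harmonic regression model

$$\boldsymbol Y_t=\boldsymbol S_t+\boldsymbol X_t,\qquad \boldsymbol S_t=\sum_{k=1}^r\{\boldsymbol\alpha_k\cos(t\theta_k)+\boldsymbol\beta_k\sin(t\theta_k)\},\tag{1.1}$$

where $\boldsymbol X_t$ is stationary. One way to select $r$ is to compare the residual covariances of long autoregressions. This requires knowing how much prediction error is caused by the sinusoids that remain in the regressors.

For a fixed number of fixed frequencies, each sinusoid contributes its own term of order $1/p$. For scalar series, see Kavalieris and Hannan (1994) and Lemma 3.3 of Sagawa et al. (2026). Sagawa (2026) gave a matrix decomposition for one sinusoid, and Section 4 of that paper applies it to several sinusoids by adding their terms. In that application $p\le5$, and the reported frequencies are much closer to each other than $2\pi/p$. This raises the question of how large the error can be when the frequencies are not assumed to be separated.

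In white noise, two kinds of upper bound are available. The first ignores the amplitudes. Juditsky and Nemirovski (2015) constructed filters that reproduce arbitrary sums of sinusoids. An inequality of Erdélyi (2017) gives the bound $(\pi^2/4)r^2/p$ for $r$ complex exponentials in continuous time, while coalescing frequencies give $r^2/p$. The second is the standard determinant bound, of order $r\log(pM/r)/p$ at total power $M$, which we recall in (B.1). Borichev et al. (2020) estimated the worst case over frequencies for discrete spectra without noise. To our knowledge, the sharp worst case in noise has not been determined, even for scalar white noise.

This paper makes two contributions. First, for finite-order vector autoregressive noise and a growing number of frequencies in a fixed band, we find the worst case with its exact constant (Theorem 3.2, under the growth conditions of Assumption 3.1). At fixed total power, the additive formula can be too small by the factor $r$ when $r\ll\log p$, and by the factor $\log(p/r)$ when $r\gg\log p$. Elliptic integrals describe the transition. Second, for one periodic signal in white noise with harmonics of power $ck^{-s}$, we give a necessary and sufficient arithmetic condition for additivity (Theorem 4.1).

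Some of the methods have well-known precedents. Conformal maps associated with extremal polynomials are surveyed by Eremenko and Yuditskii (2012), and the use of symmetrization for polynomial inequalities by Dubinin (2012). Our example was suggested by the constrained equilibrium problems of Rakhmanov (1996).

We write $\mathbb T$ for the unit circle, $m$ for its normalized Lebesgue measure, and $\|\cdot\|_2$ for the norm of $L^2(m)$. The conjugate transpose of $A$ is $A^*$, and $C$ denotes a constant that may change from line to line.

Section 2 defines the excess prediction error matrix and the function $\kappa$. Section 3 gives the worst case, and Section 4 treats periodic signals. Section 5 concludes. The proofs are in the Appendices.

## 2 Preliminary

We impose the following assumption on the noise.

**Assumption 2.1.** For a fixed $p_0$, $\boldsymbol X_t=\sum_{j=1}^{p_0}A_j\boldsymbol X_{t-j}+\boldsymbol U_t$. The $\boldsymbol U_t$ are i.i.d. with mean zero, finite fourth moments and nonsingular covariance matrix $\Xi$. With $A(z)=\sum_jA_jz^j$, the matrix $I_d-A(z)$ is invertible for $|z|\le1$.

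For $\zeta\in\mathbb T$, put

$$W(\zeta)=(I_d-A(\zeta))^{-1}\,\Xi\,\{(I_d-A(\zeta))^{-1}\}^*.$$

Thus $W(e^{-\mathrm i\lambda})/(2\pi)$ is the spectral density matrix. The frequencies $\theta_k\in(0,\pi)$ are distinct. Let $\zeta_{\pm k}=e^{\pm\mathrm i\theta_k}$ and $\boldsymbol\rho_{\pm k}=(\boldsymbol\alpha_k\pm\mathrm i\boldsymbol\beta_k)/2$, so that $\boldsymbol S_t=\sum_{k\ne0}\boldsymbol\rho_k\zeta_k^{-t}$. We call $\sum_{k\ge1}|\boldsymbol\rho_k|^2$ the total power.

Fix $\eta\in\{0,1\}$. Let $\hat\Sigma_{\boldsymbol Y}(p)$ be the residual covariance matrix of the least squares regression of $\boldsymbol X_t+\eta\boldsymbol S_t$ on $\boldsymbol Y_{t-1},\dots,\boldsymbol Y_{t-p}$, for $1\le t\le N$. Let $\hat\Sigma_{\boldsymbol X}(p)$ be the same matrix when $\boldsymbol S_t=\boldsymbol 0$. The case $\eta=0$ is the regression of Sagawa (2026), and $\eta=1$ is prediction of the observed series.

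Put $G(z)=\eta I_d-A(z)$. For $\boldsymbol x\in\mathbb R^d$, write $g=\boldsymbol x^\top G$. Define the *excess prediction error matrix* $D_p$ as the symmetric matrix with

$$\boldsymbol x^\top D_p\boldsymbol x=\min_h\Big\{\int hWh^*\,dm+\sum_{k\ne0}|(g-h)(\zeta_k)\boldsymbol\rho_k|^2\Big\}.\tag{2.1}$$

Here $h$ ranges over row-vector polynomials of degree at most $p$ with real coefficients and $h(0)=0$.

**Proposition 2.2.** Suppose that Assumption 2.1 holds, $p\ge p_0$, and the total power is bounded. Let $\delta$ be the smallest angular distance between the points $\zeta_k$. If $p^2/N\to0$ and $N\delta\to\infty$, then

$$\hat\Sigma_{\boldsymbol Y}(p)-\hat\Sigma_{\boldsymbol X}(p)=D_p+O_P\big(pN^{-1/2}+(N\delta)^{-1}\big).$$

The proof is in Appendix A. The additive decomposition replaces $D_p$ by

$$D_p^{\rm add}=\sum_{k\ne0}\frac{G(\zeta_k)\boldsymbol\rho_k\boldsymbol\rho_k^*G(\zeta_k)^*}{1+p\,\boldsymbol\rho_k^*W(\zeta_k)^{-1}\boldsymbol\rho_k}.\tag{2.2}$$

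Up to normalization and phase conventions, the summands are those of Appendix D of Sagawa (2026), which contain the inverse spectral density. The term 1 in the denominator is eventually dropped there. It has no effect in our Section 3, but it is needed for convergence in Section 4.

We next define the function that governs the worst case. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kinds. For a modulus $0<\ell<1$ and $\ell'=(1-\ell^2)^{1/2}$, put

$$\tau=\pi\,\frac{\mathsf K(\ell')-\mathsf E(\ell')}{\mathsf E(\ell)},\qquad \kappa(\tau)=\Big(\frac{\pi\ell'}{2\mathsf E(\ell)}\Big)^2.\tag{2.3}$$

With $b=\pi/(2\mathsf E(\ell))\in(1,\pi/2)$ and $a=\ell b$, define on the upper half-plane

$$\Theta(z)=-\frac{\mathrm i\tau}2+\int_0^z\Big(\frac{b^2-u^2}{a^2-u^2}\Big)^{1/2}du,$$

where the root is positive on $(-a,a)$.

**Lemma 2.3.** (i) Formula (2.3) defines a positive continuous function $\kappa$ on $(0,\infty)$. It satisfies $\kappa(\tau)\sim\tau$ as $\tau\to0$ and $\kappa(\tau)\to1=:\kappa(\infty)$ as $\tau\to\infty$.

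(ii) The function $\Theta$ maps the upper half-plane conformally onto the half-plane with a rectangular well,

$$\mathcal D(\tau)=\{\operatorname{Im}\omega>0\}\cup\{|\operatorname{Re}\omega|<\pi/2,\ \operatorname{Im}\omega>-\tau/2\}.$$

It maps $[-a,a]$ onto the bottom of the well and $\pm[a,b]$ onto its sides. Moreover,

$$\Theta(z)=z+\frac{\kappa(\tau)}{2z}+O(|z|^{-3})\quad(z\to\infty),\qquad \int_{-b}^b\operatorname{Im}\Theta(z)\,dz=-\frac{\pi\kappa(\tau)}2.\tag{2.4}$$

The proof is in Appendix A.

## 3 Worst case of the prediction error matrix

Fix a band $\mathcal B=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<\pi$, and a vector $\boldsymbol x\in\mathbb R^d$. Let $\mathcal S(r,M)$ be the class of signals with at most $r$ frequencies, all in $\mathcal B$, and total power at most $M$. Put

$$\gamma=\max_{\theta\in\mathcal B}(gWg^*)(e^{\mathrm i\theta}).$$

For $\eta=1$ this is simply $\boldsymbol x^\top\Xi\boldsymbol x$. By the Cauchy–Schwarz inequality, every signal in the class satisfies

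$$\boldsymbol x^\top D_p^{\rm add}\boldsymbol x\le 2\gamma r/p.\tag{3.1}$$

We allow $r$ and $M$ to depend on $p$.

**Assumption 3.1.** As $p\to\infty$, we have $r\to\infty$, $\Lambda:=\log(pM/r)\to\infty$ and $r\log^2(pM)/p\to0$.

For fixed $M$, this means that $r\to\infty$ and $r=o(p/\log^2p)$.

When $\gamma>0$, we construct a signal as follows. Take $\tau=\Lambda/r$ in (2.3), and define $z_1<\dots<z_r$ in $(-a,a)$ by

$$\int_{-a}^{z_k}\Big(\frac{b^2-u^2}{a^2-u^2}\Big)^{1/2}du=\frac{\pi(k-1/2)}r.$$

Let $\theta_0$ be the point of $[\theta_-+\pi r/p,\ \theta_+-\pi r/p]$ nearest to a fixed frequency attaining $\gamma$. Put $\zeta_0=e^{\mathrm i\theta_0}$, $\boldsymbol v=W(\zeta_0)g(\zeta_0)^*$, and

$$\theta_k=\theta_0+\frac{2r}p z_k,\qquad \boldsymbol\rho_k=\Big(\frac Mr\Big)^{1/2}\frac{\boldsymbol v}{|\boldsymbol v|},\qquad k=1,\dots,r.\tag{3.2}$$

This signal belongs to $\mathcal S(r,M)$ and asymptotically attains (3.1). Our main result shows that its true cost is much larger, and that no signal in the class is asymptotically worse.

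**Theorem 3.2.** Under Assumptions 2.1 and 3.1, for $\eta=0$ and for $\eta=1$,

$$\sup_{\mathcal S(r,M)}\boldsymbol x^\top D_p\boldsymbol x=(2\gamma+o(1))\,\frac{r^2}p\,\kappa\Big(\frac\Lambda r\Big).\tag{3.3}$$

If $\gamma>0$, the signal (3.2) asymptotically attains the supremum.

The upper bound is proved in Appendix B and the lower bound in Appendix C.

The ratio of (3.3) to the additive bound (3.1) is asymptotically $r\kappa(\Lambda/r)$. For fixed total power it has three regimes.

| Number of components | Asymptotic ratio |
|---|---|
| $1\ll r\ll\log p$ | $r$ |
| $r\sim(\log p)/\tau$, with $\tau$ fixed | $r\,\kappa(\tau)$ |
| $\log p\ll r\ll p/\log^2p$ | $\log(p/r)$ |

For example, $\ell^2=1/2$ gives $\tau\approx1.171$ and $\kappa(\tau)\approx0.676$. In the middle regime, therefore, neither $r$ nor $\Lambda$ gives the correct constant.

The frequencies (3.2) occupy an interval of length at most $2\pi r/p$, so $p$ lags do not resolve them. The sample does resolve them under the condition $p^4/N\to0$ of Sagawa (2026). Hence the example also applies to the estimated matrices.

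**Corollary 3.3.** Suppose that Assumptions 2.1 and 3.1 hold with $M$ fixed, that $\gamma>0$, and that $p^4/N\to0$. For the signal (3.2),

$$\frac{\boldsymbol x^\top\{\hat\Sigma_{\boldsymbol Y}(p)-\hat\Sigma_{\boldsymbol X}(p)\}\boldsymbol x}{\boldsymbol x^\top D_p^{\rm add}\boldsymbol x}=(1+o_P(1))\,r\kappa(\Lambda/r),$$

and $r\kappa(\Lambda/r)\to\infty$.

The proof is in Appendix D.

## 4 A periodic signal with infinitely many harmonics

The signal (3.2) changes with $p$. We now ask whether additivity can fail for one fixed periodic signal.

Let $d=1$ and $\eta=1$, and let $X_t$ be white noise of variance one. For an irrational $\xi$ and constants $c>0$ and $s>1$, take

$$\zeta_k=e^{2\pi\mathrm ik\xi},\qquad |\rho_k|^2=c|k|^{-s},\qquad k\in\mathbb Z\setminus\{0\}.\tag{4.1}$$

A sawtooth wave of period $1/\xi$ is an example with $s=2$. We define $D_p$ and $D_p^{\rm add}$ by (2.1) and (2.2). Write $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$ and

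$$\lambda_s(\xi)=\liminf_{q\to\infty}q^s\langle q\xi\rangle .$$

**Theorem 4.1.** In this setting, the following hold as $p\to\infty$.

(i) For every irrational $\xi$, $\limsup D_p/D_p^{\rm add}\le s$.

(ii) $D_p/D_p^{\rm add}\to1$ if and only if $\lambda_s(\xi)=\infty$.

(iii) If $\lambda_s(\xi)=0$, then $\liminf D_p/D_p^{\rm add}=0$ and $\limsup D_p/D_p^{\rm add}=s$.

The proof is in Appendix E. By the Borel–Cantelli lemma, the condition in (ii) holds for almost every $\xi$, although the frequencies are dense on the circle. Case (iii) contains every Liouville number and shows that the constant in (i) is sharp.

**Remark 4.2.** The same behavior occurs for $\eta=0$. Take $d=2$, $\Xi=I_2$, $X_{t1}=U_{t1}$ and $X_{t2}=X_{t-1,1}+U_{t2}$, and add (4.1) to the first coordinate. Minimizing (2.1) first over the second component of $h$ gives $(D_p)_{22}=e/(1+e)$, where $2e$ is the scalar $D_{p-1}$ with $c$ replaced by $2c$. Also $(D_p^{\rm add})_{22}=\sum_k|\rho_k|^2/(1+2p|\rho_k|^2)$. Thus Theorem 4.1 holds for the ratio of these two entries.

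## 5 Conclusion

Under Assumptions 2.1 and 3.1, we obtained the exact asymptotic worst case of the excess prediction error, together with a signal attaining it. Additivity can fail by an unbounded factor, but at fixed total power the worst case exceeds the additive bound by at most a logarithmic factor. For the periodic signals of Section 4, additivity is decided by rational approximation of the period. We have not determined the exact constant for fixed $r$, or for bands containing $0$ or $\pi$.

## Appendix A. Proofs of Proposition 2.2 and Lemma 2.3

We use the inequality of Montgomery and Vaughan (1974). If points $\zeta_k\in\mathbb T$ have angular separation at least $\delta$, then

$$\Big|\sum_{t=1}^N\Big|\sum_kc_k\zeta_k^t\Big|^2-N\sum_k|c_k|^2\Big|\le\frac{2\pi}\delta\sum_k|c_k|^2.\tag{A.1}$$

*Proof of Proposition 2.2.* Stack the response and the regressors in one vector, and let $\hat{\mathcal G}$ be its sample second moment matrix. Let $\mathcal G$ be the covariance matrix of its noise part plus the time-averaged second moment matrix of its signal part. The smallest eigenvalue of $\mathcal G$ is bounded away from zero, because that of $W$ is.

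By (A.1), the signal part of $\hat{\mathcal G}$ has relative error $O((N\delta)^{-1})$ as a quadratic form. Each entry of the noise part has mean square error $O(N^{-1})$, since the covariances and fourth cumulants of $\boldsymbol X_t$ are summable. The same holds for the cross terms, by (A.1) and the boundedness of $W$. Therefore

$$(1-\epsilon)\mathcal G\le\hat{\mathcal G}\le(1+\epsilon)\mathcal G,\qquad \epsilon=O_P\big(pN^{-1/2}+(N\delta)^{-1}\big).$$

These inequalities pass to Schur complements.

Let $\mathrm L$ be the lag operator. In direction $\boldsymbol x$, the predictor with polynomial $\boldsymbol x^\top A+h$ has error

$$\boldsymbol x^\top\boldsymbol U_t-h(\mathrm L)\boldsymbol X_t+(g-h)(\mathrm L)\boldsymbol S_t .$$

Hence the Schur complement for $\mathcal G$ is $\Xi+D_p$, which is bounded (take $h=0$). Subtracting the corresponding result for $\boldsymbol S_t=\boldsymbol0$ proves the claim. □

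*Proof of Lemma 2.3.* The differentiation formulas for $\mathsf K$ and $\mathsf E$, with Legendre's relation, give

$$\frac{d\tau}{d\ell}=-\frac{\pi^2}{2\ell\,\mathsf E(\ell)^2}<0.$$

As $\ell\to0$, we have $\tau\to\infty$ and $\kappa\to1$. As $\ell\to1$, we have $\mathsf E(\ell)\to1$ and $\mathsf K(\ell')-\mathsf E(\ell')\sim\pi\ell'^2/4$. This proves (i).

The function $\Theta$ is a Schwarz–Christoffel map, with

$$\int_0^a|\Theta'|=b\,\mathsf E(\ell)=\frac\pi2,\qquad \int_a^b|\Theta'|=b\{\mathsf K(\ell')-\mathsf E(\ell')\}=\frac\tau2 .$$

This identifies its image. At infinity, $\Theta'(z)=1-(b^2-a^2)/(2z^2)+O(|z|^{-4})$, and $b^2-a^2=\kappa$. The constant term of $\Theta$ vanishes because $\Theta$ is real and odd on $\{z\in\mathbb R:|z|>b\}$. Finally, $\operatorname{Im}(\Theta(z)-z)$ is the Poisson integral of its boundary values. Letting $z\to\mathrm i\infty$ gives the integral in (2.4). □

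## Appendix B. Proof of the upper bound in Theorem 3.2

In Appendices B and C, put

$$\Delta=r^2\kappa(\Lambda/r)/p,\qquad r_*=\min(r,\Lambda).$$

Lemma 2.3 and Assumption 3.1 give $\Delta\asymp rr_*/p$, $r_*\to\infty$ and $\Delta\log(pM)\to0$.

For a finite measure $\mu=\sum_k\mu_k\delta_{\zeta_k}$ on $\mathbb T$, define

$$e_n(\mu)=\min\Big\{\|Q-1\|_2^2+\int|Q|^2d\mu:\ \deg Q\le n,\ Q(0)=1\Big\}.$$

Let $v_k=(1,\zeta_k,\dots,\zeta_k^{n-1})^\top$ and $\Gamma_n=I_n+\sum_k\mu_kv_kv_k^*$. Then $1+e_n=\det\Gamma_{n+1}/\det\Gamma_n$, and this is nonincreasing in $n$. Also, $B\mapsto\log\det(I+B)$ is subadditive on positive semidefinite matrices. We obtain the standard bound

$$n\log(1+e_n)\le\sum_{j=0}^{n-1}\log(1+e_j)=\log\det\Gamma_n\le\sum_k\log(1+n\mu_k).\tag{B.1}$$

This suffices when $\Lambda=o(r)$. The next lemma covers the other cases.

For a real trigonometric polynomial $T$, an *arch* is an interval between consecutive zeros on the circle. Its *height* is the maximum of $|T|$ there. An arch of height one is called *full*.

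**Lemma B.1.** Suppose that $r\to\infty$, $r/\nu\to0$ and $\Lambda/r\to\tau_\infty\in(0,\infty]$. Let $T$ be a real trigonometric polynomial of degree $\nu$, whose term of degree $\nu$ has amplitude $c$. Assume that $T$ has $2\nu$ simple zeros, that all heights lie in $[e^{-\Lambda/2},1]$, and that at most $r$ arches are not full. Then

$$\|T\|_2^2\le\frac12+\frac r{4\nu},\qquad \log\frac1c\le(\kappa(\tau_\infty)+o(1))\frac{r^2}{4\nu}.$$

*Proof.* **Step 1: elementary bounds.** Put $\mathcal E=T+\mathrm iT'/\nu$. The Bernstein–Szegő inequality gives $|\mathcal E|\le1$, and Bernstein's inequality then gives $|\mathcal E'|\le\nu$. On a full arch $I$,

$$\nu|I|\ge\int_I\frac{|T'|}{\sqrt{1-T^2}}\ge\pi,\qquad \nu\int_I(1-T^2)\ge\int_I|T'|\sqrt{1-T^2}\ge\frac\pi2 .\tag{B.2}$$

Summing the second bound over at least $2\nu-r$ full arches proves the first assertion. We also have

$$1-|\mathcal E|^2\le2\Big(1-\frac{|T'|}{\nu\sqrt{1-T^2}}\Big)$$

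almost everywhere. Hence the first bound in (B.2) gives

$$\int_0^{2\pi}(1-|\mathcal E|^2)\,d\lambda\le2\pi r/\nu.\tag{B.3}$$

**Step 2: a starlike map.** Write $P(e^{\mathrm i\lambda})=e^{\mathrm i\nu\lambda}T(\lambda)$ and $P_1(z)=2P(z)-zP'(z)/\nu$. Then $P_1(e^{\mathrm i\lambda})=e^{\mathrm i\nu\lambda}\mathcal E(\lambda)$, $\deg P_1<2\nu$ and $|P_1(0)|=c$.

All zeros of $P$ are simple and lie on $\mathbb T$, so $\operatorname{Re}(zP'/P)<\nu$ in the unit disc $\mathbb D$. It follows that $P_1$ has no zeros in $\overline{\mathbb D}$. Therefore $\varphi(z)=zP_1(z)^{-1/\nu}$ satisfies $\operatorname{Re}(z\varphi'/\varphi)>0$ on $\overline{\mathbb D}$. Thus $\varphi$ is univalent and starlike.

Write $\mathcal E=e^{-V-\mathrm i\vartheta}$, with the continuous branch for which $\varphi(e^{\mathrm i\lambda})=e^{(V+\mathrm i\vartheta)/\nu}$. Then $V\ge0$, the phase $\vartheta$ is strictly increasing, and

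$$\log(1/c)=\int V\,dm,\qquad T=e^{-V}\cos\vartheta,\qquad |T'/T|=\nu|\tan\vartheta|.$$

In particular, $\vartheta$ increases by $\pi$ on each arch. We write $|\cdot|_\vartheta$ for length measured by $d\vartheta$.

**Step 3: the distribution of $V$.** Let an arch $I$ have height $H_I$. Since $|\tan\vartheta|$ increases away from the top of the arch,

$$V\le-\log|T|\le\log(1/H_I)+\nu|I|\,|\tan\vartheta|\quad\text{on }I.$$

Put $\sigma=\sqrt r$. The part of $I$ where $V>\log(1/H_I)+\sigma$ therefore has $\vartheta$-length at most $2\nu|I|/\sigma$.

Call an arch *regular* if it is full and $V\le1$ on it. For a regular arch the part just described is empty. On a full arch that is not regular, $|\mathcal E'|\le\nu$ gives

$$\int_I(1-|\mathcal E|^2)\ge\frac1\nu\int_{1/e}^1(1-u^2)\,du\ge\frac1{4\nu}.$$

By (B.3), at most $8\pi r+r\le27r$ arches are not regular. Each regular arch has length at least $\pi/\nu$, so the others have total length at most $27\pi r/\nu$. Consequently,

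$$|\{V>\sigma\}|_\vartheta\le\pi r+54\pi\sqrt r,\qquad |\{V>\sigma+\Lambda/2\}|_\vartheta\le54\pi\sqrt r.\tag{B.4}$$

Moreover, $\min(V,\sigma)\le2\sigma(1-e^{-2V})$. Hence (B.3) gives

$$\log(1/c)\le\int(V-\sigma)_+\,dm+2r^{3/2}/\nu.\tag{B.5}$$

**Step 4: symmetrization.** Let $\operatorname{rad}\Omega$ be the conformal radius at $0$ of a simply connected domain $\Omega$. Its logarithm is the mean of $\log|w|$ under harmonic measure from $0$.

Put $\Omega_1=e^{-\sigma/\nu}\varphi(\mathbb D)$ and $\Omega_2=\Omega_1\cup\mathbb D$. Since $\log^+|w|$ is subharmonic, its harmonic mean for $\Omega_1$ is at most that for $\Omega_2$. Thus

$$\int(V-\sigma)_+\,dm\le\nu\log\operatorname{rad}\Omega_2 .$$

Circular symmetrization replaces the intersection of a domain with each circle about $0$ by an arc of the same length centered on the positive axis. By the Pólya–Szegő theorem, it does not decrease the conformal radius (Hayman (1994), Chapter 4).

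Let $\delta_r=28\pi/\sqrt r$. Let $\mathcal D_r$ be the union of the upper half-plane and all translates, by multiples of $2\pi\nu/r$, of

$$\{|\operatorname{Re}\omega|<\pi/2+\delta_r,\ \operatorname{Im}\omega>-\Lambda/(2r)\}\cup\{|\operatorname{Re}\omega|<\delta_r\}.$$

By (B.4), the symmetrization of $\Omega_2$ is contained in the image of $\mathcal D_r$ under $\omega\mapsto e^{\mathrm ir\omega/\nu}$, with $0$ added.

Let $\beta_r(\omega)$ be the expected depth below the real axis at which Brownian motion started at $\omega$ leaves $\mathcal D_r$. Brownian motion from $0$ first meets $\mathbb T$ at a uniform point. By conformal invariance,

$$\int(V-\sigma)_+\,dm\le\frac{r^2}{2\pi\nu}\int_{-\pi/2-\delta_r}^{\pi/2+\delta_r}\beta_r(u)\,du.\tag{B.6}$$

**Step 5: the limit.** Define $\beta$ in the same way for $\mathcal D(\tau_\infty)$. Every compact subset of this domain eventually lies in $\mathcal D_r$. Every point outside $\overline{\mathcal D(\tau_\infty)}\cup\mathrm i\mathbb R$ eventually lies outside $\mathcal D_r$. Almost every Brownian path visits such points immediately after leaving $\mathcal D(\tau_\infty)$, so the exit points converge almost surely.

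The wells have bounded width. A path therefore survives each further unit of depth with probability bounded away from one, and the exit depths have uniformly exponential tails. It follows that $\beta_r\to\beta$ boundedly.

For finite $\tau_\infty$, we have $\beta(\omega)=\operatorname{Im}(\Theta^{-1}(\omega)-\omega)$, since both sides are bounded and harmonic with the same boundary values. By (2.4), $y\beta(\mathrm iy)\to\kappa(\tau_\infty)/2$ as $y\to\infty$. The Poisson formula in the upper half-plane then gives

$$\int_{-\pi/2}^{\pi/2}\beta(u)\,du=\frac{\pi\kappa(\tau_\infty)}2.$$

The same convergence argument, applied to $\mathcal D(\tau)$ as $\tau\to\infty$, extends this identity to $\tau_\infty=\infty$. Substitution in (B.5) and (B.6) finishes the proof. □

**Lemma B.2.** Suppose that Assumption 3.1 holds and $n\sim p$. Let $\mu$ have at most $r$ atoms and total mass at most $M$. Then there is a polynomial $Q$ of degree at most $n$ such that

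$$Q(0)=1,\qquad\|Q-1\|_2^2\le(1+o(1))\Delta,\qquad\int|Q|^2d\mu=o(\Delta),$$

uniformly in $\mu$.

*Proof.* Take any sequence of such measures. By passing to subsequences, we may assume that $\Lambda/r\to\tau_\infty\in[0,\infty]$.

Suppose first that $\tau_\infty=0$. By (B.1) and concavity of the logarithm,

$$\log(1+e_n(\Lambda\mu))\le\frac rn\log\Big(1+\frac{n\Lambda M}r\Big)\sim\frac{r\Lambda}p\sim\Delta.$$

The minimizer for $\Lambda\mu$ has the required properties.

Now suppose that $\tau_\infty>0$. Put $\nu=\lfloor n/2\rfloor$ and $\epsilon=e^{-\Lambda/2}$. Center an arc of length $\epsilon/\nu$ at each atom. Choose a continuous weight $1\le w\le1/\epsilon$ that equals $1/\epsilon$ at the atoms and $1$ outside these arcs.

Minimize $\max w|T|$ over real trigonometric polynomials with top term $\cos\nu\lambda$, and rescale the minimizer so that $\max w|T|=1$. Call the result $T_0$, with top term $c_0\cos\nu\lambda$. Trigonometric polynomials of degree below $\nu$ form a Haar system of dimension $2\nu-1$. The alternation theorem (Cheney (1966), Chapter 3) therefore gives $2\nu$ points at which $wT_0$ equals $1$ and $-1$ alternately.

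It follows that $T_0$ has $2\nu$ simple zeros, with one alternation point in each arch, and all heights lie in $[\epsilon,1]$. Since $|T_0'|\le\nu$, none of the small arcs contains two alternation points. Hence at most $r$ arches are not full, and Lemma B.1 applies. In addition, $|T_0|\le\epsilon$ at the atoms.

Construct $T_1$, with top term $c_1\sin\nu\lambda$, in the same way. Then

$$Q(e^{\mathrm i\lambda})=e^{\mathrm i\nu\lambda}\{T_0(\lambda)/c_0-\mathrm iT_1(\lambda)/c_1\}$$

defines a polynomial of degree below $2\nu$ with $Q(0)=1$. On $\mathbb T$ we have $|Q|^2=T_0^2/c_0^2+T_1^2/c_1^2$.

Lemma B.1 gives $c_j^{-2}\le1+(1+o(1))\Delta$. Since $r/p=o(\Delta)$, it follows that $\|Q-1\|_2^2=\|Q\|_2^2-1\le(1+o(1))\Delta$. Finally, $\int|Q|^2d\mu\le CM\epsilon^2=Cr/p=o(\Delta)$. □

*Proof of the upper bound.* Fix a closed band $\mathcal B'\subset(0,\pi)$ whose interior contains $\mathcal B$, and let $\gamma'$ be the corresponding maximum of $gWg^*$. We identify bands with arcs of $\mathbb T$.

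Convolve the indicator of an intermediate band with the normalized kernel $\cos^{2L}(\lambda/2)$. For a suitable $L=O(\log(pM))$, this gives a trigonometric polynomial $\chi$ of degree at most $L$ such that

$$0\le\chi\le1,\qquad \chi\ge1-(pM)^{-1}\ \text{on }\mathcal B,\qquad\chi\le(pM)^{-1}\ \text{off }\mathcal B'.$$

Apply Lemma B.2 with $\mu=\sum_{k\ge1}|\boldsymbol\rho_k|^2\delta_{\zeta_k}$ and $n=p-p_0-2L$.

We first remove the lowest $L$ lags. The moduli of the coefficients of $Q-1$ up to degree $L$ sum to $O(\sqrt{L\Delta})=o(1)$. Let $R$ be the Taylor polynomial of $1/Q$ of degree $L$. By the geometric series, $\sup_{\mathbb T}|R|\le1+o(1)$.

The polynomial $u_+=1-QR$ has exponents in $[L+1,n+L]$. It equals the part of $(1-Q)R$ of degree above $L$. Therefore

$$\|u_+\|_2^2\le(1+o(1))\Delta,\qquad\int|1-u_+|^2d\mu=o(\Delta).$$

Put $u(\zeta)=(\chi u_+)(\zeta)+\overline{(\chi u_+)(\bar\zeta)}$. This is a real polynomial with exponents in $[1,p-p_0]$, so $h=ug$ is admissible in (2.1). Up to an error $o(\sqrt\Delta)$ in $L^2(m)$, the two terms of $u$ are supported on the disjoint arcs $\pm\mathcal B'$. Hence

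$$\int hWh^*\,dm\le(2\gamma'+o(1))\Delta.$$

On $\mathcal B$ we have $|u-u_+|\le2(pM)^{-1}\sqrt p\,\|u_+\|_2$. Thus the sum in (2.1) is at most

$$C\int|1-u|^2d\mu\le o(\Delta)+C\Delta/(pM)=o(\Delta).$$

Letting $\mathcal B'$ decrease to $\mathcal B$ completes the proof. □

## Appendix C. Proof of the lower bound in Theorem 3.2

We may assume that $\gamma>0$. Take the signal (3.2), let $h$ be the minimizer in (2.1), and put $F=(g-h)\boldsymbol v$. This is a scalar polynomial of degree at most $p$. The upper bound gives

$$\|h\boldsymbol v\|_2^2=O(\Delta),\qquad\sum_{k=1}^r|F(\zeta_k)|^2=O(r\Delta/M).\tag{C.1}$$

We first show that $F$ is small on a whole arc, and then deduce that $h$ must be large.

**Step 1: from the frequencies to an arc.** Put $f(z)=e^{-\mathrm irz}F(\zeta_0e^{2\mathrm irz/p})$. This entire function satisfies $|f(z)|\le e^{r|\operatorname{Im}z|}\sup_{\mathbb T}|F|$. We compare it with

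$$\Psi(z)=2e^{-\Lambda/2}\cos\{r(\Theta(z)+\pi/2)+\mathrm i\Lambda/2\}.$$

The argument of the cosine is real on $[-a,a]$, and it has real part $0$ or $\pi r$ on the two intervals $\pm[a,b]$. Hence $\Psi$ is real on $(-b,b)$. By reflection, it extends analytically to $\mathbb C\setminus E$, where $E=\{z\in\mathbb R:|z|\ge b\}$. Its zeros are exactly $z_1,\dots,z_r$.

We have $\Theta'\ge1$ on $(-a,a)$, and $\sinh|\operatorname{Im}w|\le|\cos w|\le e^{|\operatorname{Im}w|}$. For large $p$, these give

$$|\Psi'(z_k)|\ge2re^{-\Lambda/2},\qquad|\Psi|\ge\tfrac12\ \text{on both sides of }E,\qquad|\Psi|\le2e^{r\operatorname{Im}\Theta}\ \text{on }[-b,b].\tag{C.2}$$

By (2.4), $f/\Psi$ is also bounded near infinity. Therefore

$$\frac f\Psi=f_1+f_2,\qquad f_1(z)=\sum_{k=1}^r\frac{c_k}{z-z_k},\qquad c_k=\frac{f(z_k)}{\Psi'(z_k)},$$

where $f_2$ is bounded and analytic in $\mathbb C\setminus E$.

By (C.1), (C.2) and the Cauchy–Schwarz inequality,

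$$\sum_k|c_k|\le C(e^\Lambda\Delta/M)^{1/2}=C(p\Delta/r)^{1/2}\le Cr_*^{1/2}.$$

Further, $\pi^{-1}\int_{\mathbb R}|f|^2(1+z^2)^{-1}dz$ is the Poisson integral of $|F|^2$ at $e^{-2r/p}\zeta_0$. Hence

$$\int_{\mathbb R}\frac{|f(z)|^2}{1+z^2}\,dz\le C(1+p\Delta/r)\le Cr_*.\tag{C.3}$$

By the inequality of Loomis (1946), the set of real $z$ with $|f_1(z)|>y$ has measure at most $C\sum_k|c_k|/y$. Thus $\int_{-b}^b|f_1|^{1/4}\le Cr_*^{1/8}$.

For $f_2$, we use the Fejér–Riesz inequality (Duren (1970), Theorem 3.13). For bounded analytic $\phi$ on $\mathbb D$, it states that

$$\int_{-1}^1|\phi(w)|^{1/4}dw\le\frac12\int_0^{2\pi}|\phi(e^{\mathrm i\lambda})|^{1/4}d\lambda.$$

The map $w\mapsto2bw/(1+w^2)$ takes $\mathbb D$ onto $\mathbb C\setminus E$, and its derivative is at most $2b$ on $(-1,1)$. Since $|f_2|\le2|f|+|f_1|$ on $E$,

$$\int_{-b}^b|f_2|^{1/4}\le C\int_0^{2\pi}\big(|f|^{1/4}+|f_1|^{1/4}\big)(b/\cos\lambda)\,d\lambda .$$

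The contribution of $f_1$ is $O(r_*^{1/8})$, because $|f_1(b/\cos\lambda)|\le\sum_k|c_k|/(1-|\cos\lambda|)$. By Hölder's inequality, the contribution of $f$ is at most

$$C\Big(\int_0^{2\pi}|f(b/\cos\lambda)|^2|\sin\lambda|\,d\lambda\Big)^{1/8}\Big(\int_0^{2\pi}|\sin\lambda|^{-1/7}d\lambda\Big)^{7/8}.$$

The first integral equals $2b\int_E|f|^2z^{-2}dz$, which is $O(r_*)$ by (C.3).

We have shown that $\int_{-b}^b|f/\Psi|^{1/4}\le Cr_*^{1/8}$. By Jensen's inequality and (C.2), there is a function $\psi\ge0$ such that

$$\log|f|\le r\operatorname{Im}\Theta+\psi\ \text{ on }[-b,b],\qquad\int_{-b}^b\psi=O(\log r_*).\tag{C.4}$$

**Step 2: from the arc to the prediction error.** Let $I=\{\zeta_0e^{2\mathrm irz/p}:-b\le z\le b\}$. On this arc, $dm=r\,dz/(\pi p)$. By (2.4), the integral of $2r\operatorname{Im}\Theta$ over $I$ with respect to $m$ is exactly $-\Delta$. The integral of $\psi$ is $O(rp^{-1}\log r_*)=o(\Delta)$, and $m(I)=o(\Delta)$.

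Put $y=\Delta^{3/4}$ and $w_0=(1-y)\zeta_0$. Let $\mathcal P$ be the Poisson kernel at $w_0$. Then $\mathcal P\le2/y$ on $\mathbb T$, and $\mathcal P=(2+o(1))/y$ uniformly on $I$.

By (C.1), $|h(w_0)\boldsymbol v|^2=O(\Delta/y)\to0$. Since $g(\zeta_0)\boldsymbol v\to\gamma$, we get $F(w_0)\to\gamma$. For $\tilde F=F/F(w_0)$, (C.4) now yields

$$\int_I\log|\tilde F|^2\,\mathcal P\,dm\le-(2+o(1))\Delta/y.$$

On the complement of $I$ we use $\log u\le u-1$. Since $\int\tilde F\mathcal P\,dm=1$,

$$\int_{\mathbb T\setminus I}\log|\tilde F|^2\,\mathcal P\,dm\le\int|\tilde F-1|^2\,\mathcal P\,dm+o(\Delta/y).$$

The sum of the two left sides is nonnegative, because $\log|\tilde F|$ is subharmonic. Hence

$$\int|F-F(w_0)|^2\,\mathcal P\,dm\ge(2\gamma^2+o(1))\Delta/y.$$

The left side is the variance of $F$ under $\mathcal P\,dm$. The variance of $g\boldsymbol v$ is $O(y)=o(\Delta/y)$, because $g$ is a fixed polynomial and $\int|\zeta-w_0|^2\mathcal P\,dm\le2y$. It follows that

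$$\frac y2\int|h\boldsymbol v|^2\,\mathcal P\,dm\ge(\gamma^2+o(1))\Delta.\tag{C.5}$$

Finally, $|h\boldsymbol v|^2\le(hWh^*)(\boldsymbol v^*W^{-1}\boldsymbol v)$ and $\boldsymbol v^*W(\zeta_0)^{-1}\boldsymbol v\to\gamma$. By continuity of $W$, the function $(y/2)\mathcal P\,\boldsymbol v^*W^{-1}\boldsymbol v$ is uniformly at most $\gamma+o(1)$ on the upper half of $\mathbb T$. It is uniformly $o(1)$ on the lower half. Since $h$ has real coefficients, $hWh^*$ has the same integral over both halves. Thus (C.5) gives

$$\boldsymbol x^\top D_p\boldsymbol x\ge\int hWh^*\,dm\ge(2\gamma+o(1))\Delta .$$

Together with Appendix B, this proves Theorem 3.2. □

## Appendix D. Proof of Corollary 3.3

By the definition of the points $z_k$,

$$\frac\pi r\le b\int_{z_k}^{z_{k+1}}\frac{du}{\sqrt{a^2-u^2}}\le C\Big(\frac{z_{k+1}-z_k}a\Big)^{1/2}.$$

So the frequencies have separation $\delta\ge a/(Cpr)$.

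The bounds $\mathsf K(\ell')\ge\log(1/\ell)$ and $\mathsf E\le\pi/2$ in (2.3) give $a\ge\ell\ge e^{-(\tau+\pi)/2}$. Since $M$ is fixed and $r\to\infty$, we have $\tau=o(\log p)$. Hence $\delta\ge p^{-3}$ for large $p$.

As $p^4/N\to0$, the remainder in Proposition 2.2 is $o_P(1/p)$. For the signal (3.2), $\boldsymbol x^\top D_p^{\rm add}\boldsymbol x\sim2\gamma r/p$. The claim follows from Theorem 3.2. □

## Appendix E. Proof of Theorem 4.1

Use the notation of (B.1), with $n=p$, $\mu_k=c|k|^{-s}$ for $k\ne0$, $\mu_0=0$ and $\zeta_0=1$. Then $D_p=e_p(\mu)$. Put $K=(cp)^{1/s}$ and

$$J=\int_{\mathbb R}\log(1+|u|^{-s})\,du=s\int_{\mathbb R}\frac{du}{1+|u|^s},$$

where the equality follows by integration by parts. Riemann sums give

$$D_p^{\rm add}\sim\frac{JK}{sp},\qquad\sum_k\log(1+p\mu_k)\sim JK.\tag{E.1}$$

*Proof of (i).* This follows from (B.1) and (E.1), since $K/p\to0$.

*Proof of (ii).* The increments $\log(1+e_p)$ of $\log\det\Gamma_p$ are nonincreasing and tend to zero. By the monotone density theorem (Bingham et al. (1987), Theorem 1.7.2), a nonincreasing sequence has partial sums asymptotic to $Bp^{1/s}$ if and only if its terms are asymptotic to $(B/s)p^{1/s-1}$. Therefore

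$$D_p\sim D_p^{\rm add}\iff\log\det\Gamma_p\sim JK.\tag{E.2}$$

Suppose that $\lambda_s(\xi)=\infty$, and fix $R>0$. Then $p\min_{1\le q\le2RK}\langle q\xi\rangle\to\infty$. By (A.1), the Gram matrix of the vectors $v_k$, $|k|\le RK$, is at least $(1-o(1))pI$. Discarding the other atoms gives

$$\log\det\Gamma_p\ge\sum_{|k|\le RK}\log\{1+(1-o(1))p\mu_k\}\sim K\int_{-R}^R\log(1+|u|^{-s})\,du.$$

Letting $R\to\infty$ and using (B.1), we obtain $\log\det\Gamma_p\sim JK$.

Conversely, suppose that $q^s\langle q\xi\rangle\le B$ for infinitely many $q$. Take $p=\lfloor q^s/(2B)\rfloor$. Then $K\asymp q$ and $p\langle q\xi\rangle\le1/2$, so $|v_k^*v_{k+q}|\ge2p/\pi$. For $1\le k\le q$, the determinant belonging to the pair of atoms $k$ and $k+q$ is

$$(1+p\mu_k)(1+p\mu_{k+q})-\mu_k\mu_{k+q}|v_k^*v_{k+q}|^2.$$

Both $p\mu_k$ and $p\mu_{k+q}$ are bounded away from zero. This determinant is therefore at most $e^{-c'}(1+p\mu_k)(1+p\mu_{k+q})$ for a fixed $c'>0$. The $q$ pairs are disjoint, so subadditivity gives

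$$\log\det\Gamma_p\le(1+o(1))JK-c'q.$$

By (E.2), $D_p/D_p^{\rm add}$ does not tend to one.

*Proof of (iii).* Choose reduced fractions $q'/q$ with $q\to\infty$ such that $\varepsilon=\xi-q'/q$ satisfies $q^{s+1}|\varepsilon|\to0$. Then $\langle q\xi\rangle=q|\varepsilon|$ for large $q$.

For the lower limit, fix $B\ge2$ and take $p=\lfloor Bq^s\rfloor$. Write $k=j+lq$ with $-q/2<j\le q/2$, and use

$$v_kv_k^*\le2v_jv_j^*+2(v_k-v_j)(v_k-v_j)^*.$$

We have $\sum_l\mu_{j+lq}\le C(1+|j|)^{-s}$ and $|v_k-v_j|^2\le Cp\min\{1,(lpq\varepsilon)^2\}$. Subadditivity gives

$$\log\det\Gamma_p\le\sum_j\log\{1+Cp(1+|j|)^{-s}\}+CBq\sum_{l\ge1}l^{-s}\min\{1,(lpq\varepsilon)^2\}.$$

The first sum is at most $q(\log B+C)$, with $C$ independent of $B$. The second term is $o(q)$, because $pq\varepsilon\to0$. Since $K\sim(cB)^{1/s}q$, (B.1) and (E.1) give

$$\liminf D_p/D_p^{\rm add}\le CB^{-1/s}(1+\log B).$$

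The right side tends to zero as $B\to\infty$.

For the upper limit, fix $0<\delta<1$. Choose a Schwartz function $\phi$ with compactly supported Fourier transform such that

$$\phi(0)=0,\qquad0\le\phi(u)\le|u|^{-s},\qquad\int\log(1+\phi)\ge J-\delta.$$

To construct it, take a continuous $\phi_0\ge0$, compactly supported away from $0$, with $\sup|u|^{s+2}\phi_0(u)<1$ and $\int\log(1+u^2\phi_0)>J-\delta$. Convolve $\phi_0$ with a sufficiently concentrated Schwartz probability density whose Fourier transform has compact support, and multiply by $u^2$.

Take $p=\lfloor(1-\delta)/(q|\varepsilon|)\rfloor$. Then $K/q\to\infty$, and $\mu_k\ge\phi(k/K)/p$ for all $k$. Let $Q$ have degree at most $p$. For large $q$, each function

$$u\mapsto\big|Q\big(e^{2\pi\mathrm i(jq'/q+u\varepsilon)}\big)\big|^2\phi(u/K)$$

has frequencies, measured in cycles, of modulus at most $p|\varepsilon|+C/K<1/q$. By Poisson summation, its sum over $u\in j+q\mathbb Z$ equals $1/q$ times its integral. We sum over $j$ modulo $q$, noting that $jq'$ runs through all residues. Since $pq|\varepsilon|\le1$, we obtain

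$$\int|Q|^2d\mu\ge\int_0^1|Q(e^{2\pi\mathrm iy})|^2w(y)\,dy,\qquad w(y)=\sum_{j\in\mathbb Z}\phi\Big(\frac{y-j/q}{K\varepsilon}\Big).$$

If $Q(0)=1$, then $\int\log|Q|\,dm\ge0$. Jensen's inequality therefore gives

$$\log(1+D_p)\ge\int_0^1\log(1+w)\,dy\ge qK|\varepsilon|\int_{|u|<1/(2qK|\varepsilon|)}\log(1+\phi(u))\,du.$$

Here $qK|\varepsilon|\sim(1-\delta)K/p\to0$. By (E.1),

$$\limsup D_p/D_p^{\rm add}\ge s(1-\delta)(J-\delta)/J.$$

Letting $\delta\to0$ and using (i) completes the proof. □
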